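# SHARP VARIATION ESTIMATES FOR A SECOND ORDER DISSIPATIVE SYSTEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $u''+\Gamma(t)u'+\nabla\Phi(u)=0$ in a real Hilbert space, where $\Phi$ is convex, of class $C^1$, and has a minimizer. For a constant, bounded, self-adjoint and elliptic damping, Alvarez proved that the trajectories converge weakly. We show that every coordinate $\langle u(t),w\rangle$, $|w|=1$, makes at most $(13R/\varepsilon)^2$ jumps of size $\varepsilon$, where $R$ is an explicit measure of the initial error. In particular, the coordinates have finite $p$-variation for all $p>2$. The estimate does not depend on the dimension or on any further property of $\Phi$. It also holds for a class of time-dependent dampings that contains $\Lambda/t$ for every bounded self-adjoint $\Lambda\ge 3I$. In infinite dimension, for every constant scalar damping and for $\alpha/t$ with $\alpha\geq3$, we construct a convex potential with Lipschitz gradient and a trajectory that attains the order $\varepsilon^{-2}$ and has a coordinate of infinite $2$-variation. The upper estimate extends to inertial proximal algorithms with constant step started at rest, including FISTA.

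**Key words.** dissipative system, anisotropic damping, convexity, weak convergence, jump inequality, $p$-variation, inertial proximal method

**AMS subject classifications.** 34G20, 34D05, 47J35, 90C25

## 1. Introduction.

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R$ be a convex $C^1$ function that attains its minimum. This paper is concerned with the damped oscillator

$$u''+\Gamma(t)u'+\nabla\Phi(u)=0. \tag{1.1}$$

When $\Gamma$ is a positive constant, or a constant elliptic self-adjoint operator, Alvarez [1, Theorems 2.1 and 2.6] proved that every trajectory converges weakly to a minimizer. The proof rests on Opial's lemma and does not say how much the trajectory may oscillate before it settles. A uniform rate of convergence is out of the question, since multiplying $\Phi$ by a small constant slows the motion at will. One may instead try to bound the *number* of oscillations of a given size, whenever they occur.

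Later work has mostly enlarged the class of dampings. The coefficient $\alpha/t$ was introduced by Su, Boyd, and Candès [19] as a model of Nesterov's method. Weak convergence for $\alpha>3$ is due to Attouch, Chbani, Peypouquet, and Redont [3] and to May [15], and general scalar coefficients were studied by Attouch and Cabot [2]. The critical case $\alpha=3$ was settled by Jang and Ryu [11] in finite dimension; see Boţ, Fadili, and Nguyen [7] for the corresponding algorithms in Hilbert spaces. Morteza [16, 17] showed that convergence fails for every $0<\alpha<3$.

The convergence statements in these works are qualitative. The usual quantitative substitute is finite length. It is known in finite dimension for the steepest descent equation [10, 14], and for constant damping under a Kurdyka–Łojasiewicz inequality [6]. It cannot hold in the generality considered here. Ryu [18] found a planar trajectory of infinite length for $\alpha=3$, and in Hilbert spaces even steepest descent may fail to converge strongly [4].

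We prove an estimate that holds in every Hilbert space, for the dampings of [1] and for $\alpha/t$ throughout the range $\alpha\ge3$. If $s_0<\dots<s_N$ are arbitrary times, then for all choices of signs

$$\Big|\sum_{i=1}^N\pm\big(u(s_i)-u(s_{i-1})\big)\Big|\le 13R\sqrt N, \tag{1.2}$$

where $R$ measures the initial error. Thus the increments of the trajectory cancel as if they were orthogonal. A weighted form of (1.2) shows that each coordinate of $u$ makes $O(\varepsilon^{-2})$ jumps of size $\varepsilon$ and has finite $p$-variation for $p>2$. Weak convergence follows without Opial's lemma. The conclusion has the same form as the inequalities of Lépingle [13] for martingales and of Bourgain [8] and Jones, Ostrovskii, and Rosenblatt [12] for ergodic averages. To our knowledge no such estimate was available for (1.1), even with constant scalar damping. For the critical anisotropic damping $\Lambda/t$, $\Lambda\ge3I$, weak convergence itself appears to be new.

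Several ingredients come from earlier work. Our Lyapunov function is an operator version of those in [2, 19]. Comparing two such functions in order to control a linear functional of the trajectory is the key step of [7, 11], where both reference points are minimizers. Taking a *future point of the trajectory* as reference is the idea behind self-contracted curves [10, 14]. What we add is that this controls one triangle of the Gram matrix of the increments, and that one triangle suffices for (1.2).

The paper is arranged as follows. The main estimate is proved in section 2.1, and section 2.2 derives an estimate in norm. Section 2.3 shows that, for scalar dampings in infinite dimension, the exponent $2$ is optimal and the case $p=2$ fails. Section 3 treats the inertial proximal method and FISTA. Section 4 lists some remaining questions.

## 2. The differential system.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and the norm of $H$. We study solutions $u\in C^2([t_0,\infty[;H)$ of (1.1) with $u(t_0)=u_0$ and $u'(t_0)=v_0$. As in [1], the existence of the solution is taken for granted. On the potential we assume

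$$\Phi\in C^1(H;\mathbb R)\text{ is convex and }\operatorname{Argmin}\Phi\neq\emptyset. \tag{$h_\Phi$}$$

On the damping we assume

$$\Gamma(t)=\frac{A+m'(t)I}{m(t)},\qquad A\ge I,\qquad m>0,\qquad |m'|\le\tfrac12, \tag{$h_\Gamma$}$$

where $A$ is a bounded self-adjoint operator and $m\in C^1([t_0,\infty[;\mathbb R)$. This covers the following cases.

(a) A constant bounded self-adjoint $\Gamma\ge\gamma I$ with $\gamma>0$, as in [1]. Take $m=1/\gamma$ and $A=\Gamma/\gamma$.

(b) $\Gamma(t)=\Lambda/t$ with $\Lambda\ge3I$ bounded and self-adjoint, and $t_0>0$. Take $m=t/2$ and $A=(\Lambda-I)/2$.

(c) A continuous scalar coefficient $\gamma(t)$ for which the function $m(t)=\int_t^\infty\exp(-\int_t^s\gamma)\,ds$ of [2] is finite and satisfies $\frac12\le\gamma m\le\frac32$. Here $A=I$. Constants belong to this class, and so does $\alpha/t$ for $\alpha\ge3$, with $m=t/(\alpha-1)$.

Set $\langle x,y\rangle_A:=\langle Ax,y\rangle$, with associated norm $|x|_A\geq|x|$, and

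$$E(t):=\tfrac12|u'(t)|^2+\Phi(u(t))-\min\Phi,\qquad \theta(t):=\int_{t_0}^t m(s)\,ds.$$

Fix $z\in\operatorname{Argmin}\Phi$ and define $R\geq 0$ by

$$R^2:=|u_0-z|_A^2+|u_0+m(t_0)v_0-z|^2+2m(t_0)^2\big(\Phi(u_0)-\min\Phi\big).$$

### 2.1. Variation estimate and asymptotic convergence.

For a real function $f$ on $[t_0,\infty[$, let $N_\varepsilon(f)$ be the supremum of the integers $N$ for which there are times $s_1<s_1'\le s_2<s_2'\le\dots\le s_N<s_N'$ with $|f(s_i')-f(s_i)|\ge\varepsilon$ for all $i$. The $p$-variation $\operatorname{Var}_p(f)$ is the supremum of $(\sum_i|f(s_i)-f(s_{i-1})|^p)^{1/p}$ over all finite increasing sequences of times. For $a\in\mathbb R^N$ put

$$[a]:=\Big(\max_i|a_i|\cdot\sum_i|a_i|\Big)^{1/2},$$

and note that $\sum a_i^2\le[a]^2$.

**THEOREM 2.1.** *Suppose that $(h_\Phi)$ and $(h_\Gamma)$ hold, and let $u$ be a solution of (1.1). Then, for all $t_0\le s_0<\dots<s_N$ and all $a\in\mathbb R^N$,*

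$$\Big|\sum_{i=1}^Na_i\big(u(s_i)-u(s_{i-1})\big)\Big|\le13R\,[a]. \tag{2.1}$$

*Consequently, for every unit vector $w$, every $\varepsilon>0$ and every $p>2$,*

$$N_\varepsilon(\langle u,w\rangle)\le\Big(\frac{13R}{\varepsilon}\Big)^2,\qquad \operatorname{Var}_p(\langle u,w\rangle)\le13R\Big(\sum_{k\ge1}k^{-p/2}\Big)^{1/p}, \tag{2.2}$$

*and $u(t)$ converges weakly to some $\widehat u$ as $t\to\infty$. Moreover $\theta(t)E(t)\le13R^2$. In particular, if $\int^\infty m=\infty$, as in* (a) *and* (b)*, then $u'(t)\to0$, $\Phi(u(t))\to\min\Phi$ and $\widehat u\in\operatorname{Argmin}\Phi$.*

We start the proof with some a priori bounds. After a translation we may assume that $z=0$ and $\min\Phi=0$. Set $B:=A-I\ge0$ and $\xi:=mu'+Au$. Equation (1.1) reads

$$\xi'=-m\nabla\Phi(u). \tag{2.3}$$

By convexity, $D:=\langle\nabla\Phi(u),u\rangle-\Phi(u)$ is nonnegative. Define

$$V:=m^2\Phi(u)+\tfrac12|mu'+u|^2+\tfrac12\langle Bu,u\rangle .$$

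Since $(mu'+u)'=-m\nabla\Phi(u)-Bu'$, we find

$$V'=-m(1-2m')\Phi(u)-mD-m\langle Bu',u'\rangle\le0. \tag{2.4}$$

Now $2V(t_0)=R^2-|u_0|^2$. Hence $|mu'+u|\le R$, $\langle Bu,u\rangle\le R^2$, $m^2\Phi(u)\le R^2/2$, and

$$\int_{t_0}^\infty mD\,dt\le\frac{R^2}2,\qquad\int_{t_0}^\infty m\langle Bu',u'\rangle\,dt\le\frac{R^2}2. \tag{2.5}$$

By variation of constants, $u(t)$ is a weighted average of $u_0$ and of earlier values of $mu'+u$. Therefore

$$|u|\le R,\qquad|mu'|\le2R,\qquad|u|_A^2\le2R^2,\qquad m^2E\le\tfrac52R^2. \tag{2.6}$$

Next we estimate the energy. Let $W:=\theta E+\langle mu',u\rangle+\frac12|u|_A^2$. We have $E'=-\langle\Gamma u',u'\rangle\le-|u'|^2/(2m)$, so (2.3) gives

$$W'=mE+\theta E'+m|u'|^2-m\langle\nabla\Phi(u),u\rangle\le\frac{3m^2-\theta}{2m}\,|u'|^2 .$$

At any time where $\theta\le3m^2$, the bounds (2.6) give $W\le\frac{21}2R^2$. Given $t$, there is a last such time in $[t_0,t]$, because $\theta(t_0)=0$. From that time until $t$ the function $W$ does not increase. Thus $W\le\frac{21}2R^2$ everywhere, and

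$$\theta E\le\tfrac{25}2R^2. \tag{2.7}$$

The central point is that the past of the trajectory has bounded variation in the direction of its present position, up to a remainder with square summable increments.

**LEMMA 2.2.** *There is a decomposition $u=q+r$ into $C^1$ curves such that*

$$\int_{t_0}^T|\langle q'(t),u(T)\rangle_A|\,dt\le32R^2\quad\text{for all }T\ge t_0, \tag{2.8}$$

*and $\sum_i|r(s_i)-r(s_{i-1})|_A^2\le R^2$ for every increasing sequence of times.*

*Proof.* Fix $T$, and set $y:=u(T)$ and $f(t):=\langle\xi(t),y\rangle$. By (2.3) and convexity,

$$-f'=m\langle\nabla\Phi(u),y-u\rangle+m\langle\nabla\Phi(u),u\rangle\le m\Phi(y)+mD .$$

By (2.5) and (2.7), it follows that $\int_{t_0}^T[-f']_+\le\theta(T)\Phi(u(T))+R^2/2\le13R^2$. Also

$$|f|\le|\langle mu'+u,y\rangle|+|\langle Bu,y\rangle|\le2R^2.$$

Hence

$$\int_{t_0}^T|f'|=2\int_{t_0}^T[-f']_++f(T)-f(t_0)\le30R^2 .$$

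Define $r$, independently of $T$, by

$$mr'+r=mA^{-1}Bu',\qquad r(t_0)=0,$$

and set $q:=u-r$. Then $A(mq'+q)=\xi$, so $g:=\langle q,y\rangle_A$ satisfies $mg'+g=f$. The function $\omega:=mg'$ solves $\omega'+\omega/m=f'$, whence $|\omega|'+|g'|\le|f'|$ almost everywhere. Since $|\omega(t_0)|=|\langle m(t_0)v_0,y\rangle|\le2R^2$, integration gives (2.8).

We turn to $r$. The operators $A$ and $B$ commute and $0\le A^{-1}B\le I$, so $|A^{-1}Bv|_A^2\le\langle Bv,v\rangle$ for all $v$. Take the squared norm of the equation for $r$, divide by $m$ and integrate. The cross term contributes $|r(t)|_A^2\ge0$, and (2.5) yields

$$\int_{t_0}^\infty\Big(m|r'|_A^2+\frac{|r|_A^2}m\Big)dt\le\frac{R^2}2. \tag{2.9}$$

For $s<s'$ let $\chi(t):=\max\{\exp(-\int_s^t1/m),\ \exp(-\int_t^{s'}1/m)\}$. Then $\chi(s)=\chi(s')=1$, $|\chi'|=\chi/m$ almost everywhere on $[s,s']$, and $\int_s^{s'}\chi^2/m\le1$. Writing $r(s')-r(s)=\int_s^{s'}(\chi r)'$ and using the Cauchy–Schwarz inequality, we get

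$$|r(s')-r(s)|_A^2\le2\int_s^{s'}\Big(m|r'|_A^2+\frac{|r|_A^2}m\Big)dt .$$

It remains to sum over the intervals and apply (2.9). ∎

The next lemma makes no reference to the equation. We write $\Delta x_i:=x_i-x_{i-1}$.

**LEMMA 2.3.** *Let $x_i=q_i+r_i$, $0\le i\le N$, be points of a Hilbert space such that*

$$|x_i|\le\rho,\qquad\sum_{i=1}^N|\Delta r_i|^2\le\kappa^2,\qquad\sum_{i=1}^j|\langle\Delta q_i,x_j\rangle|\le K\quad(1\le j\le N).$$

*Then $\big|\sum_ia_i\Delta x_i\big|\le\big(\kappa+\sqrt{\kappa^2+4\rho^2+4K}\big)[a]$ for all $a\in\mathbb R^N$.*

*Proof.* Let $S_k:=\sum_{i\ge k}a_i\Delta x_i$, with $S_{N+1}:=0$, and let $M:=\max_k|S_k|$. Expanding the square,

$$|S_k|^2=\sum_{i\ge k}a_i^2|\Delta x_i|^2+2\sum_{k\le i<j}a_ia_j\langle\Delta q_i,\Delta x_j\rangle+2\sum_{i\ge k}a_i\langle\Delta r_i,S_{i+1}\rangle .$$

The first term is at most $4\rho^2[a]^2$. The hypothesis on $q$, used for $j$ and $j-1$, gives $\sum_{i<j}|\langle\Delta q_i,\Delta x_j\rangle|\le2K$, so the second term is at most $4K[a]^2$. The third is at most $2\kappa M[a]$. Thus $M^2\le(4\rho^2+4K)[a]^2+2\kappa M[a]$, and the result follows by solving for $M$. ∎

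We now finish the proof of the theorem. Apply Lemma 2.3 in $(H,\langle\cdot,\cdot\rangle_A)$ to $x_i=u(s_i)$, with $\rho^2=2R^2$, $\kappa=R$ and $K=32R^2$. Since $1+\sqrt{137}<13$, we obtain (2.1).

Let $w$ be any vector and let $J$ be a set of $k$ indices. Choose $a_i$ to be the sign of $\langle u(s_i)-u(s_{i-1}),w\rangle$ for $i\in J$, and zero otherwise. Then (2.1) gives

$$\sum_{i\in J}|\langle u(s_i)-u(s_{i-1}),w\rangle|\le13R\sqrt k\,|w|. \tag{2.10}$$

For $|w|=1$, the $k$th largest increment of $\langle u,w\rangle$ along any partition is therefore at most $13R/\sqrt k$. Both inequalities in (2.2) follow.

A function with $N_\varepsilon<\infty$ for every $\varepsilon>0$ satisfies the Cauchy criterion at infinity. So $\langle u(t),w\rangle$ converges for every $w$, and $u$, being bounded, converges weakly. The last assertions follow from (2.7) and the weak lower semicontinuity of $\Phi$. ∎

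*Remark* 1. The condition $\Lambda\geq 3I$ in (b) cannot be replaced by $\Lambda\ge\alpha I$ for any $\alpha<3$, since convergence then fails even in $\mathbb R^2$ [16, 17]. The case $\operatorname{Argmin}\Phi=\emptyset$, in which [1] still proves the minimizing property, is not addressed here.

### 2.2. An estimate in norm.

Because the constant in (2.10) does not depend on the direction, the inequality can be averaged over directions.

**PROPOSITION 2.4.** *Under the hypotheses of Theorem 2.1, let $L$ be a Hilbert–Schmidt operator from $H$ into a real Hilbert space. Along any partition, the $k$th largest of the numbers $|Lu(s_i)-Lu(s_{i-1})|$ is at most $17R\|L\|_{HS}/\sqrt k$. In particular, if $\dim H=n$, then $u$ makes at most $n(17R/\varepsilon)^2$ jumps of size $\varepsilon$ in norm.*

*Proof.* Let $y_i:=Lu(s_i)-Lu(s_{i-1})$ and let $G$ be a standard Gaussian vector in the span of the $y_i$. Apply (2.10) with $w=L^*G$ and take expectations. We have $\mathbb E|\langle y_i,G\rangle|=\sqrt{2/\pi}\,|y_i|$ and $\mathbb E|L^*G|\le\|L\|_{HS}$. Hence any $k$ of the numbers $|y_i|$ have sum at most $13\sqrt{\pi/2}\,R\sqrt k\,\|L\|_{HS}$, and $13\sqrt{\pi/2}<17$. For the last assertion take $L=I$. ∎

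In particular, for $\alpha=3$ every trajectory in $\mathbb R^n$ has finite $p$-variation for $p>2$, although its length may be infinite [18].

### 2.3. Optimality of the exponent.

In this section the damping is scalar. We show that a single trajectory can attain the bound $k^{-1/2}$ for all $k$.

**THEOREM 2.5.** *Let $H$ be infinite dimensional, and suppose that $(h_\Gamma)$ holds with $A=I$ and $\int^\infty m=\infty$. There exist a convex function $\Phi$ with a minimizer and a $1$-Lipschitz gradient, a solution $u$ of (1.1) with $v_0=0$, a unit vector $w$, and times $s_1<s_2<\cdots$ such that*

$$|\langle u(s_{k+1})-u(s_k),w\rangle|\ge\frac1{5\sqrt k}\qquad\text{for all }k\ge1. \tag{2.11}$$

*Hence $N_\varepsilon(\langle u,w\rangle)\ge\lfloor(5\varepsilon)^{-2}\rfloor$ for all $\varepsilon>0$, and $\operatorname{Var}_2(\langle u,w\rangle)=\infty$. Moreover, $u$ does not converge strongly.*

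We first show that the trajectory can be made to follow a suitable polygon, and then we construct the polygon. The potential is built by adding weaker and weaker terms, each controlled by a Lyapunov function with a moving center. Both devices were used by Morteza [17] for $\alpha<3$. Failure of strong convergence goes back to Baillon [4] in the first order case.

Call a *wall* any function $x\mapsto\frac\mu2[\langle x,n\rangle-b]_+^2$ with $\mu>0$ and $|n|=1$. Fix $x_0\in H$. Let $\Psi$ be a finite sum of walls whose zero set $Z(\Psi)$ is nonempty, and let $u_\Psi$ be the solution for the potential $\Psi$ that starts at rest from $x_0$. It is unique and global, since $\nabla\Psi$ is Lipschitz. Here $\xi=u+mu'$. By (2.4), the function

$$V_z:=m^2\Psi(u)+\tfrac12|\xi-z|^2$$

is nonincreasing along $u_\Psi$ for every $z\in Z(\Psi)$.

**LEMMA 2.6.** *The solution $u_\Psi$ converges strongly to a point $x_\Psi\in Z(\Psi)$, and $V_{x_\Psi}(t)\to0$.*

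*Proof.* The solution $u=u_\Psi$ stays in a finite dimensional affine subspace, so the first assertion follows from Theorem 2.1. The form of the walls gives $\langle\nabla\Psi(u),u-x_\Psi\rangle\ge2\Psi(u)$. By (2.5) with $z=x_\Psi$, we obtain $\int m\Psi(u)<\infty$. The identity $(m^2E)'=2mm'\Psi(u)-m|u'|^2$ then gives $\int m|u'|^2<\infty$.

Since $m$ grows at most linearly, $\int dt/m=\infty$. Therefore $m^2\Psi(u)+|mu'|^2$ tends to zero along a sequence of times going to infinity. So does $V_{x_\Psi}$, which is monotone. ∎

**LEMMA 2.7.** *Let $x=x_\Psi$ and $x'\in Z(\Psi)\setminus\{x\}$. Write $x'=x-3\ell n$ with $\ell>0$ and $|n|=1$, and set*

$$\psi_\mu(y):=\tfrac\mu2[\langle y-x,n\rangle+\ell]_+^2 .$$

*As $\mu\to0$, the distance from $x_{\Psi+\psi_\mu}$ to the segment $\Sigma:=\{x-cn:\ell\le c\le2\ell\}$ tends to zero.*

*Proof.* Fix $0<\delta<\ell/2$. By Lemma 2.6 and continuous dependence on bounded intervals, there is $T$ such that, for all small $\mu$, the solution $u=u_{\Psi+\psi_\mu}$ satisfies

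$$2m^2(\Psi+\psi_\mu)(u)+|\xi-x|^2<\delta^2\quad\text{at }t=T. \tag{2.12}$$

The point $\bar x:=x-\ell n$ belongs to $Z(\Psi+\psi_\mu)$. The corresponding Lyapunov function is at most $(\ell+\delta)^2/2$ at time $T$. Hence $|\xi-\bar x|\le\ell+\delta$ on $[T,\infty[$.

For $t\geq T$ define

$$c(t):=\mu\int_T^tm\,[\langle u-x,n\rangle+\ell]_+\,ds,\qquad\zeta(t):=x-c(t)n .$$

Then $(\xi-\zeta)'=-m\nabla\Psi(u)$, and consequently

$$\frac d{dt}\Big(m^2\Psi(u)+\tfrac12|\xi-\zeta|^2\Big)=2mm'\Psi(u)-m\langle\nabla\Psi(u),u-\zeta\rangle .$$

As long as $c\le3\ell$, the point $\zeta$ lies in $Z(\Psi)$, and the right-hand side is nonpositive by convexity. Then (2.12) gives $|\xi-\zeta|\le\delta$. Thus $|c-\ell|=|\zeta-\bar x|\le\ell+2\delta$, so that $c\le2\ell+2\delta<3\ell$. By continuity these bounds hold for all $t\ge T$.

By Lemma 2.6, $\xi(t)\to\tilde x:=x_{\Psi+\psi_\mu}$, and so $|\tilde x-x+c(\infty)n|\le\delta$. Since $\psi_\mu(\tilde x)=0$, we also have $c(\infty)\ge\ell-\delta$. Therefore $\tilde x$ is within $3\delta$ of $\Sigma$. ∎

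**LEMMA 2.8.** *Let $\{x_k\}_{k\ge0}$ be a bounded sequence such that*

$$\sup_{j>k}\,\langle x_{k-1}-x_k,x_j-x_k\rangle<0\qquad\text{for all }k\ge1, \tag{2.13}$$

*and let $\eta_k>0$. There are a convex function $\Phi$ with a minimizer and a $1$-Lipschitz gradient, and times $t_k\uparrow\infty$, such that the solution starting at rest from $x_0$ satisfies $|u(t_k)-x_k|\le\eta_k$ for all $k\geq1$.*

*Proof.* The set $U_k:=\{x:\sup_{j>k}\langle x-x_k,x_j-x_k\rangle<0\}$ is an open cone with vertex $x_k$. It contains $x_{k-1}$ but not $x_k$.

We add walls in stages. At the beginning of stage $k$, their sum $\Psi$ will satisfy $x_\Psi\in U_k$ and $x_j\in Z(\Psi)$ for all $j\ge k$. For $k=1$ this holds with $\Psi=0$.

In stage $k$, apply Lemma 2.7 with $x'=x_k$. Since $x_\Psi\in U_k$, the new wall vanishes at every $x_j$ with $j\ge k$. The segment $\Sigma$ is a compact subset of $U_k$. For small $\mu$, the new limit point therefore lies in $U_k$, and its distance to $x_k$ is at most $3/4$ of the previous one. After finitely many repetitions we have $x_\Psi\in U_{k+1}$ and $|x_\Psi-x_k|<\eta_k$. We end the stage by choosing $t_k>t_{k-1}+1$ such that

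$$|u_\Psi(t_k)-x_k|<\eta_k. \tag{2.14}$$

When the $i$th wall $\psi_i$ is added, we take its coefficient $\mu_i\le2^{-i}$ so small that the finitely many inequalities (2.14) already obtained remain true.

Let $x_\infty$ be a weak cluster point of $\{x_k\}$. Every wall vanishes at $x_\infty$, so $\psi_i(y)\le\frac{\mu_i}2|y-x_\infty|^2$ and $|\nabla\psi_i(y)|\le\mu_i|y-x_\infty|$. Thus $\Phi:=\sum\psi_i$ is convex, has a $1$-Lipschitz gradient, and attains its minimum at $x_\infty$. The gradients of the partial sums converge uniformly on bounded sets. By Gronwall's lemma the corresponding solutions converge to $u$ on bounded intervals, and we may pass to the limit in (2.14). ∎

*Proof of Theorem 2.5.* Identify a closed subspace of $H$ with the real Hilbert space $L^2(]\frac12,\infty[)\times\mathbb C$. For $s\ge1$ define $X(s):=(Y(s),g(s))$ by

$$Y(s)(\omega):=\frac{\min\{1,e^{s-\omega}\}}{\sqrt s},\qquad g(s):=\frac{e^{is}}{4\sqrt s}.$$

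The curve $X$ is of class $C^1$, with $|X|\le\frac32$ and $|X'|\le2$. For $t=s+h$ with $h\ge0$, direct integration gives

$$\langle Y(s),Y(t)\rangle=\frac{s+\frac12(1-e^{-h})}{\sqrt{st}} .$$

In particular $|Y|=1$ and $\langle Y',Y\rangle=0$. Differentiating in $s$, we get

$$\langle Y'(s),Y(t)-Y(s)\rangle=\Big(\frac12-\frac1{4s}\Big)\frac{1-e^{-h}}{\sqrt{st}}\ge\frac{1-e^{-h}}{4\sqrt{st}} .$$

On the other hand,

$$\langle g'(s),g(t)-g(s)\rangle=\frac{\sin h}{16\sqrt{st}}+\frac1{32s}\Big(\frac1s-\frac{\cos h}{\sqrt{st}}\Big).$$

Since $4(1-e^{-h})+\sin h\ge0$ for $h\ge0$, we conclude that

$$\langle X'(s),X(t)-X(s)\rangle\ge\frac{1-\sqrt{s/t}}{32s^2}\ge\frac{\min\{h,1\}}{128s^3}. \tag{2.15}$$

As $X'$ is uniformly continuous on bounded intervals, we can choose $1=\sigma_0<\sigma_1<\cdots\to\infty$, containing all positive multiples of $\pi$, such that

$$\Big|\frac{X(\sigma_k)-X(\sigma_{k-1})}{\sigma_k-\sigma_{k-1}}-X'(\sigma_k)\Big|\le\frac1{768\,\sigma_k^3}.$$

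Set $x_k:=X(\sigma_k)$. Using (2.15) and $|X(t)-X(s)|\le3\min\{h,1\}$, we obtain for all $j>k$

$$\langle x_k-x_{k-1},x_j-x_k\rangle\ge\frac{(\sigma_k-\sigma_{k-1})\min\{\sigma_{k+1}-\sigma_k,1\}}{256\,\sigma_k^3}.$$

So (2.13) holds. Lemma 2.8 provides $\Phi$, $u$ and times $s_k\uparrow\infty$ with $|u(s_k)-X(k\pi)|\le1/(50\sqrt k)$.

Take $w=(0,1)$, so that $\langle X(k\pi),w\rangle=(-1)^k/(4\sqrt{k\pi})$. The left-hand side of (2.11) is then at least

$$\Big(\frac{1+2^{-1/2}}{4\sqrt\pi}-\frac1{25}\Big)\frac1{\sqrt k}\ge\frac1{5\sqrt k}.$$

Finally, $X(s)\rightharpoonup0$ as $s\to\infty$ while $|X(s)|\ge1$. Hence $u$ does not converge strongly. ∎

## 3. The discrete method.

Let $F=f+g$, where $f:H\to\mathbb R\cup\{\infty\}$ is closed, proper and convex, and $g:H\to\mathbb R$ is convex with a $(1/\lambda)$-Lipschitz gradient, $\lambda>0$. Starting from $u_0=u_1\in\operatorname{dom}f$, define for $k\ge1$

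$$y_k=u_k+\alpha_k(u_k-u_{k-1}),\qquad u_{k+1}=\operatorname{prox}_{\lambda f}\big(y_k-\lambda\nabla g(y_k)\big). \tag{3.1}$$

We assume that

$$\alpha_k=\frac{\tau_{k-1}-1}{\tau_k},\qquad1\le\tau_{k-1}\le\tau_k,\qquad\tau_k^2-\tau_k\le\tau_{k-1}^2. \tag{3.2}$$

For $g=0$ and $\tau_k\equiv1/(1-\alpha)$, this is the inertial proximal method of [1] with any constant inertia $\alpha\in[0,1[$. Unlike [1], we keep the step constant and evaluate the proximal map exactly. For $\tau_0=1$ and equality in the last condition of (3.2), it is FISTA [5]. Weak convergence of FISTA was proved in [7], after [9] had treated a modified choice of parameters.

**THEOREM 3.1.** *Assume (3.2). Let $z\in\operatorname{Argmin}F$ and set $R^2:=|u_1-z|^2+2\lambda\tau_0^2(F(u_1)-\min F)$. For all $1\le k_0<\dots<k_N$ and all $a\in\mathbb R^N$, the sequence (3.1) satisfies*

$$\Big|\sum_{i=1}^Na_i(u_{k_i}-u_{k_{i-1}})\Big|\le12R\,[a].$$

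*Hence the estimates (2.2) hold for the sequence $\{\langle u_k,w\rangle\}$, and $u_k$ converges weakly to a minimizer of $F$.*

*Proof.* Replacing $F$ by $\lambda F$ and translating, we may assume $\lambda=1$, $z=0$ and $\min F=0$. We use the standard proximal-gradient inequality (see [5, 9]):

$$F(u_{k+1})+\tfrac12|u_{k+1}-x|^2\le F(x)+\tfrac12|y_k-x|^2\qquad\text{for all }x\in H. \tag{3.3}$$

Set $F_k:=F(u_k)$ and $\xi_k:=u_{k-1}+\tau_{k-1}(u_k-u_{k-1})$. For $y\in\operatorname{dom}F$, take $x=(1-1/\tau_k)u_k+y/\tau_k$ in (3.3) and multiply by $\tau_k^2$. By convexity,

$$\tau_k^2F_{k+1}+\tfrac12|\xi_{k+1}-y|^2\le(\tau_k^2-\tau_k)F_k+\tau_kF(y)+\tfrac12|\xi_k-y|^2 .$$

Let $d_k\ge0$ be the difference between the two sides when $y=0$. The inequality can then be written

$$\langle\xi_k-\xi_{k+1},y\rangle\le\tau_kF(y)+d_k. \tag{3.4}$$

By (3.2), $V_k:=\tau_{k-1}^2F_k+\frac12|\xi_k|^2$ satisfies $V_{k+1}\le V_k-d_k$, and $V_1=R^2/2$. Moreover, $u_{k+1}$ is a convex combination of $u_k$ and $\xi_{k+1}$. Thus

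$$\sum d_k\le\frac{R^2}2,\quad\tau_{k-1}^2F_k\le\frac{R^2}2,\quad|\xi_k|\le R,\quad|u_k|\le R,\quad\tau_{k-1}|u_k-u_{k-1}|\le2R. \tag{3.5}$$

We next prove the analogue of (2.7). Put

$$b_k:=\tfrac12|u_k-u_{k-1}|^2,\qquad E_k:=F_k+b_k,\qquad\theta_k:=\sum_{j=1}^{k-1}\tau_j,$$

$$\varphi_k:=\tfrac12|u_k|^2,\qquad P_k:=\varphi_k+(\tau_{k-1}-1)(\varphi_k-\varphi_{k-1}).$$

Note that $1-\alpha_k^2\ge1/\tau_k$ and $\frac12|y_k|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)b_k$. The choices $x=u_k$ and $x=0$ in (3.3) therefore give

$$E_{k+1}\le E_k-b_k/\tau_k,\qquad\tau_kF_{k+1}+P_{k+1}-P_k\le2\tau_kb_k .$$

Hence $W_k:=\theta_kE_k-\tau_{k-1}b_k+P_k$ satisfies

$$W_{k+1}-W_k\le(3\tau_k-\theta_k/\tau_k)\,b_k .$$

By (3.5), both $\tau_{k-1}^2E_k$ and $|P_k|$ are at most $\frac52R^2$. If $\theta_k\ge3\tau_k^2$, then $W_{k+1}\le W_k$. Otherwise $\theta_{k+1}\le4\tau_k^2$, and $W_{k+1}\le\frac{25}2R^2$. Since $W_1\le R^2/2$, we get $W_k\le\frac{25}2R^2$ for all $k$. As $\theta_k\ge\tau_{k-1}$ for $k\ge2$, it follows that

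$$\theta_kF_k\le15R^2. \tag{3.6}$$

Now fix $j$ and take $y=u_j$ in (3.4). By (3.5) and (3.6), the positive parts of $\langle\xi_k-\xi_{k+1},y\rangle$, $1\le k<j$, have sum at most $\frac{31}2R^2$. Since $|\langle\xi_k,y\rangle|\le R^2$, we obtain

$$\sum_{k<j}|\langle\xi_{k+1}-\xi_k,y\rangle|\le33R^2 .$$

Let $\omega_k:=\langle\xi_k-u_k,y\rangle$, so that $\omega_1=0$ and $\omega_{k+1}=(\tau_k-1)\langle u_{k+1}-u_k,y\rangle$. Then

$$|\langle u_{k+1}-u_k,y\rangle|+|\omega_{k+1}|=|\langle\xi_{k+1}-u_k,y\rangle|\le|\langle\xi_{k+1}-\xi_k,y\rangle|+|\omega_k| .$$

Summation gives $\sum_{k<j}|\langle u_{k+1}-u_k,u_j\rangle|\le33R^2$.

Lemma 2.3 now applies to $x_i=q_i=u_{k_i}$, with $\rho=R$, $\kappa=0$ and $K=33R^2$, and $\sqrt{136}<12$. The remaining assertions follow as in Theorem 2.1, using (3.6) and $\theta_k\to\infty$. ∎

## 4. Some open problems.

Theorem 2.5 uses infinitely many dimensions. For the critical damping $3/t$ in a fixed finite dimension, Proposition 2.4 gives finite $p$-variation for all $p>2$, while the example of [18] excludes $p=1$. We do not know what happens for $1<p\le2$.

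The proof of Lemma 2.3 uses the symmetry of the form $\langle\cdot,\cdot\rangle_A$ and the fact that it does not change with time. It would be useful to know which dampings outside $(h_\Gamma)$ admit a dimension-free estimate such as (2.1), in particular among those that adapt to the local geometry of $\Phi$, as suggested in [1]. Finally, we have made no attempt to optimize the constants $13$ and $12$.
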